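# The Communication Cost of Collaborative Best Arm Identification When All Agents Agree

Claude

*Autonomous unpublished manuscript*

## Abstract

Karpov and Zhang showed that $K$ agents can find the top $m$ of $n$ arms with nearly linear speedup using $\tilde O(K+m)$ bits if their data are IID, and that non-IID data require $\Omega(nK)$ bits. We show that the IID bound fails even when all agents rank all arms in the same order and each could solve the problem alone, given time. For commonly ranked data we determine the whole tradeoff: speedup $\beta$ takes $\tilde\Theta(K+m+n\beta/K)$ bits. The last term is unavoidable once local and global mean differences may disagree by a factor of order $\sqrt{K/\beta}$, and this threshold is tight up to logarithmic factors.

## 1 Introduction

Agents that explore in parallel can finish much sooner than a single agent, but they must communicate to do so. Karpov and Zhang [KZ23] determined this cost for top-$m$ arm identification at two extremes. If the $K$ agents see identical reward distributions on the $n$ arms (IID data), nearly linear speedup costs $\tilde\Theta(K+m)$ bits. If the local distributions are arbitrary (non-IID data), it costs $\tilde\Theta(nK)$ bits.

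Their non-IID lower bound comes from disagreement. The agents prefer different arms, and reconciling these preferences is expensive even with unlimited time. Heterogeneity is often milder than this. Groups of users may use a rating scale differently, and sensors may be calibrated differently, while still ordering the alternatives in the same way. This leads to our question:

> *Does the $\tilde O(K+m)$ bound extend to agents that agree on the ranking of all the arms? If not, what replaces it?*

**The Collaborative Learning Model.** Each agent has a private channel to a coordinator, which cannot pull arms. At each of $T$ time steps, every agent may pull one arm. Between steps the coordinator may exchange messages with any agents, and an agent speaks only when addressed. The coordinator outputs the answer.

The *communication cost* is the total number of bits sent, in the worst case over executions. Messages are self-delimiting and include the time step and the agent's index, so that timing is not a free channel. This convention changes costs by at most a factor $O(\log (KT))$. A *word* has $O(\log (nT))$ bits, and tildes hide factors polylogarithmic in $n$ and $T$. Our lower bounds allow public coins and any number of rounds. Our algorithms use private coins and polylogarithmically many rounds.

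**Top-$m$ Arm Identification.** When agent $k$ pulls arm $i$, it receives an independent reward in $[0,1]$ with mean $\mu_{i,k}$. The global mean of the arm is $\mu_i=\frac1K\sum_k\mu_{i,k}$, and $\mu_{[j]}$ denotes the $j$-th largest global mean. The goal is to find the set $\mathtt{Top}$ of the $m$ arms with the largest global means. Define
$$\Delta_i=\max\{\mu_i-\mu_{[m+1]},\ \mu_{[m]}-\mu_i\},\qquad H=\sum_{i\in[n]}\Delta_i^{-2}\ \ge n .$$
We assume $\mu_{[m]}>\mu_{[m+1]}$, $2m\le n$ and $2\le K\le n$.

**Speedup in Collaborative Learning.** As in [KZ23], time is measured against $H$. An algorithm with horizon $T$ has *speedup* $\beta$ on a class of instances if it outputs $\mathtt{Top}$ with probability at least $0.99$ on every instance of the class with $H\le\beta T$.

**Commonly Ranked Data.** An instance is *commonly ranked* if there is an unknown ordering $\pi$ of the arms with
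$$\mu_{\pi(1),k}\ge\mu_{\pi(2),k}\ge\dots\ge\mu_{\pi(n),k}\qquad\text{for every agent }k .$$
We fix one such ordering and use it to define ranks. In such an instance,
$$\mu_i\ge\mu_j\quad\Longrightarrow\quad\mu_{i,k}\ge\mu_{j,k}\ \text{ for all }k. \tag{1}$$

An instance has *distortion at most* $\kappa$ if, whenever $\mu_i\ge\mu_j$,
$$(\mu_i-\mu_j)/\kappa\ \le\ \mu_{i,k}-\mu_{j,k}\ \le\ \kappa(\mu_i-\mu_j)\qquad\text{for all }k .$$
IID data have distortion $1$. An instance of finite distortion is commonly ranked, and any one agent can solve it alone in time $\tilde O(\kappa^2H)$.

**Our Results.** For commonly ranked data, the bounds of [KZ23] leave a gap between $\Omega(\beta+m)$ and $\tilde O(nK)$. We close it up to logarithmic factors.

Our main lower bound is that speedup $\beta$ requires $\Omega(n\beta/K)$ bits, even with only two distinct environments and distortion $O(\sqrt{K/\beta})$ (Theorem 8). For example, the IID algorithm of [KZ23] attains speedup $\Omega(K/\log^2n)$ with $O(K\log^2n+m)$ words. At that speedup, distortion $O(\log n)$ already forces $\Omega(n/\log^2n)$ bits. The deadline alone causes this cost, since without it one agent could simply send the answer.

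We match the lower bound for all commonly ranked instances (Theorem 1 and Corollary 10). At nearly linear speedup, this reduces the non-IID cost from $\tilde O(nK)$ to $\tilde O(n)$. The table gives the resulting picture for $\beta\le K/\mathrm{polylog}\,n$.

| The agents agree on | Communication for speedup $\beta$ | Source |
|---|---|---|
| mean differences, up to a factor $\sqrt{K/\beta}/\mathrm{polylog}\,n$ | $\tilde O(K+m)$ | Theorem 11; [KZ23] for IID |
| the ranking | $\tilde\Theta(K+m+n\beta/K)$ | Corollary 10 |
| the best arm only ($m=1$) | $\tilde\Theta(nK)$ | Proposition 14 and [KZ23] |
| nothing | $\tilde\Theta(nK)$ | [KZ23] |

Some commonly ranked instances can be solved much faster than $H/K$. We show that matching this optimal time can require $\tilde\Omega(nK)$ bits (Theorem 13). We have not optimized logarithmic factors.

### 1.1 Related Work

Collaborative arm identification with IID data was studied in [HKK+13, TZZ19, KZZ20], mainly in terms of rounds. Total communication was studied in [WHCW20] for regret minimization and in [KZ23] for identification. Other heterogeneous models appear in [MHP21, RVK22, CKTC22].

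The common ranking assumption comes from statistical seriation [FMR19]. Saad, Verzelen and Carpentier [SVC23] used it for centralized active ranking and best expert identification, where the cost is the number of samples. Our Lemma 3 is a form of the dyadic decomposition that they use, following [ABM10]. We also use hashing of arms as in [KZ23], quickselect [Hoa61], and sequential halving [KKS13].

The closest lower bound construction is that of [KZ24], who split the levels of the means between two agents to prove a round lower bound. Their two agents do not share a ranking. Our treatment of heavily pulled arms resembles the publishing of arms in [TZZ19, KZ24]. The idea that heavily pulled arms must reveal information about a hidden good set also appears in [HLZH26], for a tradeoff between memory and batches.

## 2 Learning with Commonly Ranked Data

### 2.1 The Algorithm

The difficulty is that a global gap may be produced by a few agents, and nobody knows which ones. Sending the surviving arms to every agent would cost $K$ times the length of the list.

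Two observations avoid this cost. First, if few agents produce the gap, then their local gaps are large. They can therefore afford to scan arms without knowing which ones survive. Second, the sets of arms that different agents find better than a given arm are nearly nested. A single count from each agent therefore identifies one agent who can answer for all of them.

We use the following parameters, where $c_0$ is a large constant and $c_1$ is a small one.

- $M$ is an integer communication budget with $\max\{K,2m\}\le M\le n$.
- $L=\lceil c_0\log n\rceil$.
- $\bar H=c_1TKM/(nL^8)$ is the largest complexity we aim to handle. We may assume $\bar H\ge n$.
- A *scale* is a power of two $b$ with $1\le b\le K$.
- $g(b,\epsilon)=\epsilon K/(bL)$ and $u(s,b)=\lceil 2s/b\rceil+L$.

Agents replace each reward $x$ by a Bernoulli$(x)$ bit, so that sums of rewards fit in a word. The coordinator sends all agents an $L$-wise independent hash function from $[n]$ to $\{0,1\}^{\lceil\log n\rceil}$, described by $L$ words. At scale $b$, the first $\log b$ hash bits partition the arms into $b$ *blocks*.

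The first subroutine compares arms with a pivot arm $z$. If $z=\bot$, an order statistic of each block serves as the pivot.

> **Scan$(b,\epsilon,z)$.** Let $g=g(b,\epsilon)$. Set $Y_X=\emptyset$ for every block $X$ at scale $b$, and stop if $g>1$.
>
> 1. Each agent $k$ picks $L$ blocks independently and uniformly. It pulls each arm in these blocks, and $z$ if $z\neq\bot$, exactly $\lceil 32L/g^2\rceil$ times. Let $\hat\mu_{i,k}$ be the empirical means.
> 2. For each picked block $X$, the agent sets a reference value $\theta$. If $z\ne\bot$, then $\theta=\hat\mu_{z,k}$. If $z=\bot$, then $\theta$ is the $(u(M,b)+1)$-th largest empirical mean in $X$, and blocks with at most $u(M,b)$ arms are skipped.
> 3. The agent sets $\hat d_{i,k}=\hat\mu_{i,k}-\theta$ for $i\in X$. It reports the index of $X$ and the count $|\{i\in X:\hat d_{i,k}\ge 3g/4\}|$.
> 4. For each reported block $X$, the coordinator names as its *witness* an agent $w$ with the largest count. The witness forms, but does not send, $Y_X=\{i\in X:\hat d_{i,w}\ge g/4\}$.

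The second subroutine compares a list $S$, held by the coordinator, with $z$.

> **Better$(S,z,\epsilon)$.** Let $R=|S|$ and $B=\emptyset$.
>
> 1. *Scanning.* For each scale $b<KR/M$, run Scan$(b,\epsilon,z)$. Send $S\cap X$ to the witness of each block $X$, receive $S\cap Y_X$, and add it to $B$.
> 2. *Pooling.* Let $v=\lceil 8LM/R\rceil$. For each $i\in S$, draw $v$ agents independently and uniformly. For each draw, the agent pulls each of $i$ and $z$ exactly $\lceil 32L^3/(v\epsilon^2)\rceil$ times and reports the difference of the empirical means. Add $i$ to $B$ if the average of its $v$ reports is at least $\epsilon/(4L)$.
> 3. Return $B$.

Worse$(S,z,\epsilon)$ is the same procedure with each reward $x$ replaced by $1-x$, which reverses the common ranking.

> **Algorithm 1: Collab-Top-$m$-Ranked.**
>
> *First phase.* Start with $S=\emptyset$. For each scale $b$, run Scan$(b,\sqrt{M/(2\bar H)},\bot)$. Collect all the sets $Y_X$ and add them to $S$. Also add every block with at most $u(M,b)$ arms.
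>
> *Second phase.* Set $Q=\emptyset$. Repeat the following $L$ times, or until $S$ is empty.
>
> 1. Choose $z\in S$ uniformly and set $\epsilon=\sqrt{|S|/(L^2\bar H)}$.
> 2. Compute $B=$ Better$(S,z,\epsilon)$ and $W=$ Worse$(S,z,\epsilon)$.
> 3. If $|B|\ge m-|Q|$, set $S\leftarrow B$. Otherwise set $Q\leftarrow Q\cup(S\setminus W)$ and then $S\leftarrow W$.
>
> Return $Q$.

The algorithm aborts if a step would exceed the time bound proved for it below.

### 2.2 The Analysis

**Theorem 1.** *On commonly ranked instances, Algorithm 1 has speedup $\Omega\big(KM/(n\log^8n)\big)$ and uses $O(M\log^3n)$ words.*

Choosing $M=\max\{K,\,2m,\,\Theta((n\beta/K)\log^8n)\}$ gives the following.

**Corollary 2.** *There is a constant $c>0$ such that every speedup $\beta\le cK/\log^8n$ is achievable on commonly ranked instances with $O\big((K+m)\log^3n+(n\beta/K)\log^{11}n\big)$ words.*

To prove the theorem, fix a commonly ranked instance with $H\le\bar H$.

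**Correctness.** Given a precision $\epsilon$, say that agent $k$ *separates $i$ from $z$ at scale $b$* if $\mu_{i,k}-\mu_{z,k}\ge g(b,\epsilon)$. Call $b$ a *good scale* for $(i,z)$ if at least $b$ agents do so. A good scale necessarily has $g(b,\epsilon)\le1$.

**Lemma 3.** *If $\mu_i-\mu_z\ge\epsilon$, then $(i,z)$ has a good scale.*

*Proof.* By (1), the local differences are nonnegative. Sort them as $d_1\ge\dots\ge d_K$. Grouping indices into the intervals $[b,2b)$ gives $\epsilon K\le\sum_kd_k\le\sum_b b\,d_b$, where the last sum is over scales. There are at most $L$ scales, so $d_b\ge\epsilon K/(bL)$ for one of them. ∎

Let $y$ be the arm of rank $M$. Let $\mathcal E$ be the event that the following conditions hold throughout the execution. For calls made by Worse, they refer to the reflected rewards.

- **(E1)** At every scale $b$, each block has at most $u(n,b)$ arms, and at most $u(M,b)$ arms of rank at most $M$.
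- **(E2)** In every Scan, each empirical mean has error less than $g/8$.
- **(E3)** In every Scan$(b,\epsilon,z)$, if $b$ is a good scale for $(i,z)$, then some agent that separates $i$ from $z$ at scale $b$ picks the block of $i$. When $z=\bot$, read $y$ for $z$.
- **(E4)** In every pooling step, no agent is drawn more than $2Rv/K$ times.
- **(E5)** In every pooling step, the average report for each $i\in S$ differs by less than $\epsilon/(4L)$ from $\bar d_i$, the average of $\mu_{i,k}-\mu_{z,k}$ over its draws.
- **(E6)** In every pooling step, if $i\in S$ and $b\ge KR/M$ is a good scale for $(i,z)$, then at least $vb/(2K)$ of the draws for $i$ separate $i$ from $z$ at scale $b$.

**Claim 4.** $\Pr[\mathcal E]\ge0.999$.

*Proof.* There are $O(n^2L^2)$ individual conditions. We check that each fails with probability at most $2^{1-L}$, conditioned on the past.

For (E1) this is Lemma 15, and for (E2) and (E5) it is Hoeffding's inequality. For (E3), the failure probability is at most $(1-1/b)^{bL}\le e^{-L}$. For (E4) and (E6), apply the Chernoff bounds to binomial variables with means $Rv/K\ge8L$ and at least $vb/K\ge8L$, respectively. A union bound finishes the proof when $c_0$ is large. ∎

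The next three lemmas use only those conditions of $\mathcal E$ that concern the execution up to the end of the call in question.

**Lemma 5.** *Consider Scan$(b,\epsilon,z)$ and a block $X$ that is not skipped. Let $z_X=z$ if $z\ne\bot$. Otherwise let $z_X$ be the arm of rank $u(M,b)+1$ within $X$.*

*(a) Every $i\in Y_X$ has $\mu_i>\mu_{z_X}$.*

*(b) If $i\in X$ and some agent that picked $X$ separates $i$ from $z_X$ at scale $b$, then $i\in Y_X$.*

*Proof.* For each agent $k$ that picked $X$, its reference value is within less than $g/8$ of $\mu_{z_X,k}$. For $z\neq\bot$ this is (E2). For $z=\bot$, the common ranking makes $\mu_{z_X,k}$ the $(u(M,b)+1)$-th largest local mean in $X$, and an order statistic moves by at most the largest error. Writing $d_{i,k}=\mu_{i,k}-\mu_{z_X,k}$, we thus have
$$|\hat d_{i,k}-d_{i,k}|<g/4\qquad\text{for all }i\in X .$$

Let $w$ be the witness. If $i\in Y_X$, then $d_{i,w}>0$, and (a) follows from (1).

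For (b), let $i$ have rank $j$ within $X$, and suppose $d_{i,k}\ge g$. The $j$ best arms of $X$ all have $d_{\cdot,k}\ge g$, so agent $k$ reports a count of at least $j$. The witness's count is then also at least $j$, so at least $j$ arms of $X$ have $d_{\cdot,w}>g/2$. One of these arms is $i$ or is ranked below $i$. Hence $d_{i,w}>g/2$, and so $\hat d_{i,w}>g/4$. ∎

**Lemma 6.** *After the first phase, $\mathtt{Top}\subseteq S$ and $|S|=O(LM)$.*

*Proof.* Every arm of $Y_X$ has an empirical mean strictly above the witness's reference value, so $|Y_X|\le u(M,b)$. Therefore $|S|\le\sum_b b\,u(M,b)=O(LM)$.

The arms of ranks $m+1,\dots,M$ have gaps at most $\mu_{[m]}-\mu_y$. It follows that
$$\mu_{[m]}-\mu_y\ge\sqrt{(M-m)/H}\ge\sqrt{M/(2\bar H)} .$$
So for each $i\in\mathtt{Top}$, Lemma 3 gives a good scale $b$ for $(i,y)$. Let $X$ be the block of $i$ at this scale. If $|X|\le u(M,b)$, then all of $X$ is added to $S$. Otherwise, (E1) implies that $z_X$ is ranked below $y$. The agent given by (E3) therefore separates $i$ from $z_X$, and Lemma 5(b) gives $i\in Y_X$. ∎

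**Lemma 7.** *The output of Better$(S,z,\epsilon)$ satisfies*
$$\{i\in S:\mu_i\ge\mu_z+\epsilon\}\ \subseteq\ B\ \subseteq\ \{i\in S:\mu_i>\mu_z\}.$$
*The symmetric statement holds for Worse.*

*Proof.* Suppose $\mu_i\le\mu_z$. Scanning does not add $i$, by Lemma 5(a). We have $\bar d_i\le0$ by (1), so by (E5) pooling does not add $i$ either.

Suppose $\mu_i\ge\mu_z+\epsilon$, and let $b$ be a good scale for $(i,z)$. If $b<KR/M$, then scanning adds $i$, by (E3) and Lemma 5(b). Otherwise, since all local differences are nonnegative, (E6) gives
$$\bar d_i\ge\frac{b}{2K}\,g(b,\epsilon)=\frac{\epsilon}{2L}.$$
By (E5), pooling adds $i$. ∎

Call a pivot $z$ *safe* if $\Delta_z\ge\epsilon$. At most $\epsilon^2H\le|S|/L^2$ arms have gap less than $\epsilon$. Hence all pivots are safe with probability at least $1-1/L$.

An iteration with a safe pivot preserves the invariant
$$Q\cap S=\emptyset,\qquad Q\subseteq\mathtt{Top}\subseteq Q\cup S,$$
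which holds initially by Lemma 6. There are two cases.

- If $z\notin\mathtt{Top}$, then $B$ contains all $m-|Q|$ top arms of $S$. The first branch is taken, and no top arm is discarded.
- If $z\in\mathtt{Top}$, then $B\subseteq(S\cap\mathtt{Top})\setminus\{z\}$, so the second branch is taken. Since $W\supseteq S\setminus\mathtt{Top}$, only top arms are accepted.

It remains to show that $S$ becomes empty. Let $R_j$ be $|S|$ after $j$ iterations if no condition of $\mathcal E$ has failed so far, and $0$ otherwise. A pivot of rank $a$ within $S$ gives $R_{j+1}\le\max\{a-1,R_j-a\}$, by Lemma 7. Since $a$ is uniform, $\mathbb E[R_{j+1}]\le\frac34\mathbb E[R_j]$. Thus $\Pr[R_L\ge1]\le n(3/4)^L$.

The total error probability is at most $0.001+1/L+n(3/4)^L\le0.01$.

**Communication Cost.** The hash function costs $O(KL)$ words, as does each Scan. Querying the witnesses costs $O(K+|S|)=O(LM)$ words per scale. Pooling costs $O(Rv)=O(LM)$ words. So the first phase and each call of Better or Worse cost $O(L^2M)$ words, and the total is $O(L^3M)$.

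**Time Complexity.** Let $\tau=n\bar H/(KM)=c_1T/L^8$. By (E1), each block has $O(Ln/b)$ arms. Hence one Scan takes time
$$O\!\left(L\cdot\frac{Ln}{b}\cdot\frac{L}{g(b,\epsilon)^2}\right)=O\!\left(\frac{L^5nb}{\epsilon^2K^2}\right).$$
In the first phase, summing over $b\le K$ with $\epsilon^2=M/(2\bar H)$ gives $O(L^5\tau)$. In Better, summing over $b<KR/M$ with $\epsilon^2=R/(L^2\bar H)$ gives $O(L^7\tau)$. By (E4), pooling takes time
$$O\!\left(\frac{RL^3}{K\epsilon^2}+\frac{LM}{K}\right), \tag{2}$$
which is $O(L^5\tau)$ because $M\le n\le\bar H$. The total time is $O(L^8\tau)$, which is at most $T$ when $c_1$ is small. This proves Theorem 1.

### 2.3 Communication Lower Bound

**Theorem 8.** *Let $0<\beta\le K$, $\kappa=1000\sqrt{K/\beta}$ and $\beta T\ge1728n$. Any algorithm with horizon $T$ and speedup $\beta$ on instances of distortion at most $\kappa$ uses $\Omega(n\beta/K)$ bits.*

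The hard instances have two kinds of agents. *Screeners* quickly find a short list of good arms, but are slow to choose among them. *Judges* can choose among the listed arms, but are too slow to find the list. We show that a constant fraction of the list must, in effect, be sent to the judges.

The judges' own rewards also carry information about the list, and the communication is interactive. The next lemma deals with both issues. It allows the messages to depend even on rewards that the judges have not yet seen.

**Lemma 9.** *Let $G\subseteq[N]$ contain each element independently with probability $\rho$. Given $G$, let $Z=(Z_{i,j})$ be a finite table of independent bits, with mean $\frac12+g$ if $i\in G$ and $\frac12$ otherwise. Let $\Pi$ be a random binary string that depends arbitrarily on $(G,Z)$.*

*A deterministic procedure reads $\Pi$ and then pulls arms adaptively, the $j$-th pull of arm $i$ returning $Z_{i,j}$. Let $V$ be the set of arms pulled more than $t$ times, where $t\geq 0$. If $|V|\le x$ for every string and every table, then*
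$$\mathbb E|V\cap G|\ \le\ 1.5\,\rho\,(x+4Ntg^2)+2\,\mathbb E|\Pi|+1 .$$

*Proof.* Let $P$ be the law of $(G,Z,\Pi)$. Define a reference law $P_0$ as follows.

- $G$ has the same distribution as under $P$.
- The first $\lfloor t\rfloor$ entries of every row of $Z$ are independent fair bits. Later entries have their original law given $G$.
- $\Pi$ is independent of $(G,Z)$, and equals each string $s$ with probability $2^{-2|s|-1}$.

The expected number of entries whose law has changed is at most $\rho Nt$, and each contributes divergence at most $4g^2$. Conditional probabilities of strings under $P$ are at most $1$. The chain rule therefore gives
$$\mathrm{KL}(P\|P_0)\le4\rho Ntg^2+(2\,\mathbb E|\Pi|+1)\ln2 . \tag{3}$$

Now run the procedure under $P_0$. Reveal $\Pi$ and the first $\lfloor t\rfloor$ entries of all rows at the start. Whenever an arm is about to be pulled for the $(\lfloor t\rfloor+1)$-th time, reveal its membership in $G$ and the rest of its row.

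The next arm to enter $V$ is determined by what has been revealed, and its membership in $G$ is independent of that information. So each entering arm lies in $G$ with conditional probability $\rho$. At most $x$ arms enter, and hence
$$\mathbb E_{P_0}\,2^{|V\cap G|}\le(1+\rho)^x\le e^{\rho x}.$$
The Donsker–Varadhan inequality now gives $(\ln2)\,\mathbb E_P|V\cap G|\le\mathrm{KL}(P\|P_0)+\rho x$. Combine this with (3) and $1/\ln2<1.5$. ∎

*Proof of Theorem 8.* Give $m-1$ fixed arms the constant reward $1$ at every agent. Index the other arms by $[N]$, where $N=n-m+1\ge n/2$. Set
$$\delta=\sqrt{\frac{27n}{\beta T}}\le\frac18,\qquad g=\frac\delta\kappa,\qquad\rho=\frac1{\kappa^2},\qquad r=\rho N,\qquad t=\frac{1}{1000g^2}.$$
We show that the cost is $\Omega(r)=\Omega(n\beta/K)$. Some communication is always necessary, so we may assume $r\ge100$. The choice of $\kappa$ gives
$$KTg^2=27n/10^6\le54N/10^6. \tag{4}$$

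*The instances.* There are $\lceil K/2\rceil$ screeners and $\lfloor K/2\rfloor$ judges, so each group contains at least a third of the agents. For $G\subseteq[N]$ and $i\in G$, the instance $I(G,i)$ has Bernoulli rewards with the following means.

| | $[N]\setminus G$ | $G\setminus\{i\}$ | arm $i$ |
|---|---|---|---|
| screeners | $\frac12$ | $\frac12+\delta$ | $\frac12+\delta+g/\kappa$ |
| judges | $\frac12$ | $\frac12+g$ | $\frac12+2g$ |

For any pair of arms, the two local differences are within a factor $\kappa$ of each other. This includes pairs involving a fixed arm, whose nonzero differences lie in $[\frac14,\frac12]$. So the distortion is at most $\kappa$.

Call $G$ *typical* if $r/2\le|G|\le2r$. Arms in $G$ have gap at least $g/3$, and all other arms have gap at least $\delta/3$. For typical $G$ we get
$$H\le\frac{18r}{g^2}+\frac{9n}{\delta^2}\le\frac{27n}{\delta^2}=\beta T ,$$
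so the algorithm succeeds on $I(G,i)$ with probability at least $0.99$.

Let $I(G)$ be the instance in which every arm of $G$ has the means in the middle column. It has no unique answer, but we can still run the algorithm on it. Write $\Pr_G$ and $\mathbb E_G$ for this run. Let $V$ be the set of arms in $[N]$ that the judges together pull more than $t$ times.

*The judges must pull most good arms many times.* Fix a typical $G$ and an arm $i\in G$. Let $F_i$ be the event that $i\in V$ or that the output is the correct answer for $I(G,i)$. On $I(G,i)$, this event has probability at least $0.99$.

Order simultaneous pulls by agent index, and halt the run just before the judges' $(\lfloor t\rfloor+1)$-th pull of $i$, if there is one. The halted history determines whether $F_i$ occurs. Let $D_i$ be the divergence of its law under $I(G)$ from its law under $I(G,i)$. Let $A_i$ be the number of pulls of $i$ by screeners in the full run. The chain rule and (7) give
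$$D_i\le6g^2t+6(g/\kappa)^2\,\mathbb E_G[A_i].$$
We have $\sum_iA_i\le KT$ and $\kappa^2|G|\ge N/2$. By (4),
$$\frac1{|G|}\sum_{i\in G}D_i\le0.006+\frac{6KTg^2}{\kappa^2|G|}<0.01 .$$
Pinsker's inequality gives $\Pr_G[F_i]\ge0.99-\sqrt{D_i/2}$. By concavity of the square root, $\sum_{i\in G}\Pr_G[F_i]\ge0.9|G|$. The correct answers for different $i$ are distinct, so their probabilities under $I(G)$ sum to at most $1$. Therefore
$$\mathbb E_G|V\cap G|\ge0.9|G|-1. \tag{5}$$

Now let $G$ contain each arm of $[N]$ independently with probability $\rho$, and run the algorithm on $I(G)$. By Chebyshev's inequality, $G$ is typical with probability at least $1-4/r\ge0.96$. Hence
$$\mathbb E|V\cap G|\ge0.96\,(0.45r-1)\ge0.42r. \tag{6}$$

*Doing so requires communication.* Fix all coins of the algorithm. Generate the judges' rewards from one common table $Z$, and let $\Pi$ be the concatenation of all messages sent to judges. Messages carry time steps and addresses, so the judges' pulls can be replayed from $\Pi$ and the rewards they observe. On a string that does not parse, the replay makes no pulls.

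On every string the replay makes at most $KT$ pulls. So $|V|\le KT/t\le0.054N$, by (4). Applying Lemma 9 and averaging over the coins,
$$\mathbb E|V\cap G|\le1.5\,(0.054+0.004)\,r+2\,\mathbb E|\Pi|+1\le0.1r+2\,\mathbb E|\Pi| .$$
Together with (6), this gives $\mathbb E|\Pi|\ge0.16r$. ∎

For $r\ge100$, the proof counts only messages sent to the judges. The bound therefore holds even if messages to the coordinator are free and a broadcast is charged only once.

**Corollary 10.** *Let $\beta\le cK/\log^8n$ and $\beta T\ge1728nK^2$. The optimal communication cost of speedup $\beta$ on commonly ranked instances is*
$$\tilde\Theta\!\left(K+m+\frac{n\beta}{K}\right).$$

*Proof.* The upper bound is Corollary 2. Theorem 8 gives the term $n\beta/K$. The term $m$ is needed even for IID data, since the coordinator must learn one of $\binom nm\ge2^m$ answers [KZ23].

For the term $K$, run the algorithm on the *flat* instance, in which all rewards are fair bits. Some $m$-set $U$ is output with probability at most $1/2$. Fix an agent $k$, and raise the means of the arms in $U$ to $3/4$ at that agent only. The new instance is commonly ranked, has answer $U$, and has $H=16nK^2\le\beta T$.

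The coordinator's views of the two instances can be coupled to agree until it first addresses $k$. So on the flat instance it addresses $k$ with probability at least $0.49$. Summing over $k$ gives $\Omega(K)$ messages. ∎

## 3 Learning with Bounded Distortion

We next show that the distortion in Theorem 8 is the smallest possible, up to logarithmic factors.

### 3.1 The Algorithm

The algorithm is given a distortion bound $\kappa$. Set $M=\max\{K,2m\}$ and $\bar H=c_1TK/(\kappa^2L^6)$, and again assume $\bar H\ge n$. Let $b$ be the largest scale, and assign its $b$ blocks to distinct agents.

In the first phase, let $s$ run in decreasing order over those of $M,2M,4M,\dots$ that are less than $n$. Put $g_s=\sqrt{s/(2\bar H)}/\kappa$. At stage $s$, each agent pulls each of its remaining arms $\lceil2L/g_s^2\rceil$ times. It keeps the $u(s,b)$ empirically best arms, or all of them if it has fewer. At the end, the agents send their remaining arms to the coordinator, and these arms form $S$.

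The second phase is that of Algorithm 1, except that Better and Worse omit scanning and run pooling with $\epsilon/\kappa$ in place of $\epsilon$.

### 3.2 The Analysis

**Theorem 11.** *On instances of distortion at most $\kappa$, this algorithm has speedup $\Omega\big(K/(\kappa^2\log^6n)\big)$ and uses $O((K+m)\log^2n)$ words.*

*Proof.* Assume $H\le\bar H$. As in Claim 4, the following hold together with probability at least $0.999$: conditions (E1), (E4) and (E5); at each stage $s$, all empirical means have error less than $g_s/2$; and each block contains at most $u(s,b)$ of the $s$ best arms.

As in Lemma 6, an arm of rank greater than $s$ is globally at least $\sqrt{s/(2\bar H)}$ below every top arm. Locally it is at least $g_s$ below, so its empirical mean is strictly smaller. Thus every arm that ties or beats a top arm empirically is among the $s$ best arms, and no top arm is discarded. Also, $|S|\le b\,u(M,b)=O(LM)$.

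In the second phase, $\mu_i\ge\mu_z+\epsilon$ implies $\bar d_i\ge\epsilon/\kappa$, and $\mu_i\le\mu_z$ implies $\bar d_i\le0$. So (E5), at precision $\epsilon/\kappa$, gives the conclusion of Lemma 7. The rest of the correctness proof is unchanged.

An agent enters stage $s$ with at most $u(2s,b)=O(Ls/K)$ arms, so the stage takes time $O(L^2\kappa^2\bar H/K)$. By (2), each pooling step takes time $O(L^5\kappa^2\bar H/K)$. There are $O(L)$ stages and pooling steps, so the total time is at most $T$. The hash function, the list $S$, and each pooling step cost $O(LM)$ words. ∎

**Corollary 12.** *Let $\beta\le K$ and $\beta T\ge1728n$, and consider speedup $\beta$ on instances of distortion at most $\kappa$. For a constant $c'>0$:*

- *if $\kappa\le c'\sqrt{K/\beta}/\log^3n$, then $\tilde O(K+m)$ bits suffice;*
- *if $\kappa\ge1000\sqrt{K/\beta}$, then $\Omega(n\beta/K)$ bits are necessary.*

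## 4 When $nK$ Bits Are Still Necessary

Theorem 1 saves a factor of $\tilde\Omega(K)$ over the general non-IID bound. This saving disappears if we strengthen the time benchmark or weaken the agreement.

### 4.1 Competing with the Optimal Time

When a few agents have unusually large gaps, $H$ overstates the difficulty of a commonly ranked instance [SVC23]. Exploiting such agents can require sending the short list to a constant fraction of all agents.

**Theorem 13.** *Let $m=1$ and $\max\{100,n/K\}\le r\le n$. There is a family of commonly ranked instances with the following properties.*

*(a) Some algorithm solves every instance of the family with probability $0.99$, in time $O(r\log n)$, using $O(rK)$ words.*

*(b) Any algorithm that solves every instance of the family with probability $0.99$ in time $n/20$ uses $\Omega(rK)$ bits.*

For example, take $K\ge\log^2n$ and $r=n/\log^2n$. For large $n$, coming within a constant factor of the optimal time on this family requires $\Omega(nK/\log^2n)$ bits.

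*Proof.* Split the agents into screeners and judges as before. An instance $J(G,i,k)$ is specified by a set $G\subseteq[n]$ with $|G|\le2r$, an arm $i\in G$, and a judge $k$. Rewards are Bernoulli. Screeners have mean $3/4$ on $G$, and judge $k$ has mean $3/4$ on $i$. All other means are $1/2$. The instance is commonly ranked, and $i$ is its unique best arm.

For (a), the screeners divide the arms evenly and find $G$ with $O(\log n)$ pulls per arm. The coordinator forwards $G$ to every judge. Each judge pulls every arm of $G$ for $O(\log n)$ steps and reports any arm with empirical mean above $5/8$. Hoeffding's inequality gives correctness, and the time is $O((n/K+r)\log n)=O(r\log n)$.

For (b), let $J(G)$ have the same means at the screeners, and all means $1/2$ at the judges. Let $V_k$ be the set of arms that judge $k$ pulls. The runs on $J(G)$ and $J(G,i,k)$ can be coupled to agree until judge $k$ first pulls $i$. So on $J(G)$, with probability at least $0.99$, either $i\in V_k$ or the output is $i$. Summing over $i\in G$ shows that (5) holds for $V_k$ whenever $G$ is typical.

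Draw $G$ with $\rho=r/n$, and run the algorithm on $J(G)$. As in (6), $\mathbb E|V_k\cap G|\ge0.42r$. Let $\Pi_k$ be the concatenation of the messages sent to judge $k$. Lemma 9, with $t=g=0$ and $x=n/20$, gives
$$\mathbb E|V_k\cap G|\le0.1r+2\,\mathbb E|\Pi_k| .$$
Thus $\mathbb E|\Pi_k|\ge0.16r$. The experiment is the same for every $k$, so we may sum over the $\lfloor K/2\rfloor$ judges. ∎

### 4.2 Agreement on the Best Arm Only

The last bound is a small extension of the reduction in [KZ23]. It uses the following theorem of [BEO+13]. For $K=\Omega(\log n)$, deciding with error $0.01$ whether sets $X^1,\dots,X^K\subseteq[n]$ have a common element takes $\Omega(nK)$ bits in the coordinator model.

**Proposition 14.** *Let $m=1$, $K=\Omega(\log n)$ and $\beta T\ge4nK^2$. Consider the instances whose global best arm also maximizes every agent's local mean. Speedup $\beta$ on these instances requires $\Omega(nK/\log n)$ bits.*

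*Proof.* Suppose an algorithm uses $C$ bits. For each $j=0,\dots,\lceil\log n\rceil$, use public coins to keep each element of $[n]$ with probability $2^{-j}$. Agent $k$ simulates mean $3/4$ on the kept elements of $X^k$ and mean $1/4$ elsewhere. Run the algorithm, and use $O(K\log n)$ further bits to check whether its output lies in every $X^k$.

If the intersection has size $s\ge1$, then for $j=\lceil\log s\rceil$ exactly one common element is kept with probability at least $1/(2e)$. In that case the instance belongs to the class, its best arm is the common element, and $H\le4nK^2$. A constant number of repetitions therefore decides the problem with error $0.01$.

The total cost is $O((C+K\log n)\log n)$, which also covers removing the public coins by Newman's theorem. Hence $C=\Omega(nK/\log n)$. ∎

## Appendix: Tools

**Concentration.** Hoeffding's inequality states that the average of $s$ independent variables, each confined to an interval of length $\ell$, deviates from its mean by at least $a$ with probability at most $2e^{-2sa^2/\ell^2}$. For a binomial variable $Y$ with mean $\nu$, the Chernoff bounds give $\Pr[Y\le\nu/2]\le e^{-\nu/8}$ and $\Pr[Y\ge2\nu]\le e^{-\nu/3}$.

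**Divergence.** Divergences use natural logarithms. For Bernoulli laws with means $p,q\in[\frac12,\frac34]$,
$$\mathrm{KL}(p\|q)\le\frac{(p-q)^2}{q(1-q)}\le6(p-q)^2. \tag{7}$$
The first inequality holds for all $p\in[0,1]$ and $q\in(0,1)$. Pinsker's inequality states that $|P(F)-P'(F)|\le\sqrt{\mathrm{KL}(P\|P')/2}$ for every event $F$. The Donsker–Varadhan inequality states that $\mathbb E_Pf\le\mathrm{KL}(P\|P')+\ln\mathbb E_{P'}e^f$ for every bounded $f$.

**Lemma 15.** *Let $U$ be a fixed set of at most $s$ arms, and let $X$ be the block with a given index at scale $b$. Then $\Pr[\,|U\cap X|\ge u(s,b)\,]\le2^{-L}$.*

*Proof.* Write $u=u(s,b)$. By $L$-wise independence, the expected number of $L$-element subsets of $U\cap X$ is at most $(s/b)^L/L!$. If $|U\cap X|\ge u$, there are at least $(u-L)^L/L!\ge(2s/b)^L/L!$ such subsets. Markov's inequality gives the claim. ∎
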